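# Sharp Bounds on the Cost of Adaptivity in Composing Exponential Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Durfee and Rogers proved that $k$ exponential mechanisms can lose strictly more privacy when selected adaptively than when fixed in advance, and asked how large this gap is. We answer the question along the entire privacy curve, for mechanisms with a common parameter $\varepsilon$. For $k\ge2$, the gap is nonzero exactly when the global parameter satisfies $|\varepsilon_g|<(k-1-1/k)\varepsilon$, with one exception at $k=3$, $\varepsilon_g=0$. We determine the ratio of the two optimal values of $\delta$ up to a constant factor. In the large deviation regime it is an explicit power of $k$, and its worst case has order $\sqrt{k/\ln k}\,/\ln\ln k$. We also show that $k$ adaptive rounds are worth $k+\kappa\ln k+O(1)$ nonadaptive rounds, for an explicit $\kappa$ that tends to $1/9$ in the usual high privacy regime. These estimates are uniform in $k$, in $\varepsilon_g$, and in bounded $\varepsilon$.

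## 1 Introduction

A system built on differential privacy (DP) answers many queries about one dataset, and composition theorems decide how many it can afford. For general DP mechanisms, basic and advanced composition [11, 12] were followed by the optimal bounds of Kairouz, Oh and Viswanath [19] and Murtagh and Vadhan [21]. Randomized response is the worst case in every round, so those bounds are the same whether or not the analyst sees earlier answers.

The exponential mechanism [20] behaves differently. It has the *bounded range* (BR) property of Durfee and Rogers [10], and the extremal BR mechanisms form a one-parameter family. Dong, Durfee and Rogers [8] found an efficient formula for optimal nonadaptive BR composition and a recursion for optimal adaptive composition. They proved that the two differ when $k\ge4$ and $|\varepsilon_g|\le(k-3)\varepsilon$, and agree when $|\varepsilon_g|\ge(k-1)\varepsilon$. Their separation is qualitative. They conjectured that the gap collapses as $k\to\infty$ and asked for a strong upper bound on it.

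Later work bounds adaptive BR composition through other privacy notions. Cesar and Rogers [6] showed that $\varepsilon$-BR implies $\varepsilon^2/8$-zCDP, and Harrison and Manurangsi [16] found the optimal zCDP parameter. Chen, Pandey and Awan [7] gave the optimal conversion of one BR mechanism to Gaussian DP [9]. As we discuss in Section 3.4, composing these guarantees does not recover the optimal curve. This leaves the question: **how much does adaptivity cost?**

Related questions have been studied in other models. Adaptivity does not change the error exponents for discriminating two classical channels [17], which suggests looking at lower order terms. For controlled martingales, feedback can change the power of $k$ in a local probability [1, 15]. Work on privacy filters [22, 23] lets the analyst choose the privacy parameters adaptively, whereas ours are fixed.

### 1.1 Our contributions

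Our results are as follows, with precise statements in Section 3.

1. We find exactly the pairs $(k,\varepsilon_g)$ at which there is a gap.
2. We determine the adaptive optimal $\delta$ up to a constant factor for every $\varepsilon_g\ge0$. It can exceed the nonadaptive value by a factor of nearly $\sqrt k$, so the conjectured collapse fails for the ratio.
3. We determine, up to an additive constant, how many extra nonadaptive rounds compensate for adaptivity. As a consequence, the collapse does hold for the difference of the two curves, and we find its exact rate.

## 2 Preliminaries

**Definition 2.1.** A mechanism $M$ is $(\varepsilon_g,\delta)$-DP if $\Pr[M(D)\in E]\le e^{\varepsilon_g}\Pr[M(D')\in E]+\delta$ for all neighboring datasets $D,D'$ and events $E$. It is $\varepsilon$-BR if, for each neighboring pair, the log likelihood ratio of $M(D)$ to $M(D')$ takes values in an interval of length $\varepsilon$.

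Let $A_k(\varepsilon_g)$ be the least $\delta$ for which every $k$-fold adaptive composition of $\varepsilon$-BR mechanisms is $(\varepsilon_g,\delta)$-DP. Define $N_k(\varepsilon_g)$ in the same way for nonadaptive composition. Restricting to exponential mechanisms gives the same values [8, Section 4.2]. In proofs we write $x$ for $\varepsilon_g$.

Put $r_+=\max\{r,0\}$, $A_0(x)=N_0(x)=(1-e^x)_+$, and for $t\in[0,\varepsilon]$,
$$q_t=\frac{1-e^{t-\varepsilon}}{1-e^{-\varepsilon}},\qquad P_tV(x)=q_tV(x-t)+(1-q_t)V(x+\varepsilon-t),\qquad \delta^k(t,\cdot)=P_t^kA_0 .$$

**Fact 1** ([8], Lemmas 5.5, 6.1, 6.2 and Corollary 6.1). *We have $A_k=\max_tP_tA_{k-1}$ and $N_k=\max_t\delta^k(t,\cdot)$. If $|x|<k\varepsilon$, every maximizer of $\delta^k(\cdot,x)$ lies in $(0,\varepsilon)$ and equals $\frac{x+(\ell+1)\varepsilon}{k+1}$ for some $\ell\in\{0,\dots,k-1\}$.*

Since $q_{\varepsilon-t}=e^{\varepsilon-t}(1-q_t)=1-e^{-t}q_t$, induction gives the symmetry
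$$\delta^k(\varepsilon-t,-x)=1-e^{-x}+e^{-x}\delta^k(t,x),\tag{1}$$
and the same relation between the values of $A_k$, or of $N_k$, at $\pm x$.

**The tilt.** Let $b=\varepsilon/2$ and $S(r)=\ln\frac{\sinh(r/2)}{r/2}$. For $z\in\mathbb R$ define
$$h(z)=\frac{(z+b)S(z+b)-(z-b)S(z-b)}{2b}-S(2b),\qquad s_*(z)=\frac12+\frac{S(z+b)-S(z-b)}{2b},$$
$$\theta=\frac{(z^2-b^2)\,(s_*')^2}{2h''},\qquad \kappa=\frac{\theta}{h},\qquad v=(1-2\theta)h''.$$
Removable singularities are filled in by continuity. Lemma 5.1 shows that $\theta<1/2$, that $\kappa$ is positive and bounded, and that $h'$ is an increasing bijection from $\mathbb R$ to $(-1,1)$. For $|\varepsilon_g|<k\varepsilon$, the *tilt* is the solution $z$ of
$$h'(z)=\varepsilon_g/(k\varepsilon).$$

The function $h$ is not new. For $\lambda>0$, $h(b+\varepsilon\lambda)$ is the worst-case log moment generating function of the privacy loss studied in [8, 16], and $t=\varepsilon s_*$ attains it. The efficient adaptive bound of [8] is
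$$\delta_{\rm MGF}=\inf_{\lambda>0}e^{kh(b+\varepsilon\lambda)-\lambda\varepsilon_g}.$$

**Conventions.** Fix any $\bar\varepsilon>0$ and put $\bar b=\bar\varepsilon/2$. Outside Theorem 1 we assume $\varepsilon\le\bar\varepsilon$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\bar\varepsilon$ and on quantities declared fixed. The notation $\tilde O$ also hides powers of the logarithm of the number of rounds.

## 3 Overview of results and techniques

### 3.1 Where adaptivity helps

Our first theorem replaces the two sufficient conditions of [8, Theorem 4] with a characterization.

**Theorem 1.** *Let $\varepsilon>0$, $k\ge2$ and $\varepsilon_g\in\mathbb R$. Then $A_k(\varepsilon_g)>N_k(\varepsilon_g)$ if and only if*
$$|\varepsilon_g|<\Big(k-1-\frac1k\Big)\varepsilon\qquad\text{and}\qquad(k,\varepsilon_g)\ne(3,0).$$

### 3.2 The cost of adaptivity in $\delta$

**Theorem 2.** *Let $k\ge1$ and $0\le\varepsilon_g<k\varepsilon$, and let $z$ be the tilt.*

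*(a) The ratio of the two optimal bounds satisfies*
$$\frac{A_k(\varepsilon_g)}{N_k(\varepsilon_g)}\asymp\big(1+kv(z)\big)^{\theta(z)_+}.$$

*(b) If $z\ge b+1$, then $A_k(\varepsilon_g)\asymp(\varepsilon/z)\,k^{\theta(z)-1/2}\,\delta_{\rm MGF}$.*

*(c) For $k\ge3$,*
$$\sup_{0\le\varepsilon_g<k\varepsilon}\frac{A_k(\varepsilon_g)}{N_k(\varepsilon_g)}\asymp\frac{\sqrt k}{\sqrt{\ln k}\,\ln\ln k}.$$

In particular, if $\varepsilon$ and $\varepsilon_g/k$ are fixed and $z>b$, the ratio grows like $k^\theta$ with $0<\theta<1/2$.

The exponent has a simple informal explanation. With $n$ rounds left, the logarithm of the Chernoff bound has curvature $-1/(nh'')$ as a function of $\varepsilon_g/\varepsilon$. A step whose tilted variance is $v$ therefore loses a factor $1-v/(2nh'')$ against that bound. For one fixed mechanism, the tilted variance equals the second derivative of its log moment generating function, and the factors multiply to the $k^{-1/2}$ of Bahadur and Rao [2]. An adaptive analyst retunes the mechanism as the tilt moves. Then $h$ is an envelope, $v/h''=1-2\theta$, and the product is $k^{\theta-1/2}$.

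### 3.3 The cost of adaptivity in rounds

**Theorem 3.** *There is an integer $C$, depending only on $\bar\varepsilon$, with the following property. Let $k\ge1$ and $|\varepsilon_g|<k\varepsilon$, let $z$ be the tilt, and put $n=k+\lfloor\kappa(z)\ln k\rfloor$. Then*
$$N_{n-C}(\varepsilon_g)\le A_k(\varepsilon_g)\le N_{n+C}(\varepsilon_g),$$
*where a negative index is read as $0$. Moreover, $\kappa(z)=\frac19+O\big(\varepsilon^2+(\varepsilon_g/k\varepsilon)^2\big)$.*

For example, if $\varepsilon=O(k^{-1/2})$ and $\varepsilon_g=O(\varepsilon\sqrt{k\ln k})$, adaptivity is worth $\frac19\ln k+O(1)$ queries. The same analysis describes the center of the curve. Let $Q$ be the standard normal upper tail function.

**Corollary 3.1.** *(a) As $k\to\infty$, uniformly in $\varepsilon$,*
$$\sup_{\varepsilon_g}\big(A_k(\varepsilon_g)-N_k(\varepsilon_g)\big)=\left(\frac{s_*'(b)^2}{2\sqrt{2\pi}\,h''(b)^{3/2}}+o(1)\right)\frac{\varepsilon\ln k}{\sqrt k}.$$

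*(b) For fixed $\varepsilon$ and $\delta\in(0,1)$, the least $\varepsilon_g$ with $A_k(\varepsilon_g)\le\delta$ is*
$$\varepsilon h'(b)\big(k+\kappa(b)\ln k\big)+\varepsilon\sqrt{kh''(b)}\,Q^{-1}(\delta)+O(1).$$
*For $N_k$ the same holds without the logarithmic term.*

The calculation sketched in Section 3.2 breaks down near $z=\pm b$, and the usual choices of $\delta$ have $z$ near $b$. We handle this by comparing the recursion with Gaussian privacy curves whose variance depends on $\varepsilon_g$. The one-round error of such a curve is smooth in $z$ and $\varepsilon$, even at $z=\pm b$ and $\varepsilon=0$. We compute its Taylor coefficients where the calculation is valid and extend them by continuity.

The leading term of our variance is the large-maturity implied variance of mathematical finance [13, 18]. Comparing a monotone recursion with smooth upper and lower solutions is a standard method; see [4].

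### 3.4 Discussion of earlier upper bounds

Fix $\varepsilon$ and a tilt $z\ge b+1$. Theorem 2(b) shows that $\delta_{\rm MGF}$ is too large by a factor of order $k^{1/2-\theta}$. The refined Rényi conversion of [5] gains only a constant factor here, and the zCDP bounds [6, 16] replace $h$ with a larger function.

For small $\varepsilon$, composing the conversion of [7] gives a Gaussian parameter with $\mu^2\sim\pi k\varepsilon^2/8$. Proposition 1 below gives the true value $\mu^2\sim k\varepsilon^2/4$ at each $\varepsilon_g=o(k\varepsilon)$, as $k\to\infty$ and $\varepsilon\to0$.

## 4 The exact region of the gap

This section proves Theorem 1. Write $\phi(r)=1-e^{-r}$ and
$$\Psi_k(d)=\phi\Big(\frac{d_+}{k+1}\Big)^{k+1}\Big/\phi(\varepsilon)^k.$$

**Lemma 4.1.** *If $k\ge1$ and $d\le(1+1/k)\varepsilon$, then $A_k(k\varepsilon-d)=N_k(k\varepsilon-d)=\Psi_k(d)$.*

*Proof.* All three vanish for $d\le0$, so let $d>0$. With $t=\varepsilon-d/(k+1)$, the outcome with $k$ positive steps contributes $\Psi_k(d)$. It remains to show $A_k(k\varepsilon-d)\le\Psi_k(d)$. For $k=1$ this follows from Fact 1, and from continuity at $d=2\varepsilon$.

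Let $k\ge2$. By induction, choosing $t=\varepsilon-r$ in the first round has value
$$\frac{\phi(r)\Psi_{k-1}(d-r)+(\phi(\varepsilon)-\phi(r))\Psi_{k-1}(d-r-\varepsilon)}{\phi(\varepsilon)}.$$
For $r\ge d-\varepsilon$ the second term vanishes, and concavity of $\ln\phi$ bounds the value by $\Psi_k(d)$.

For $0\le r<d-\varepsilon$, put $u=d-r$ and $u'=u-\varepsilon$. The derivative of the value in $r$, multiplied by $e^r\phi(\varepsilon)^k$, is
$$\phi(u/k)^{k-1}\phi(u/k-r)-\phi(u'/k)^{k-1}\phi(\varepsilon+u'/k-r).$$
Since $r+u'\le\varepsilon/k$, we have $u/k-r\ge u'$. Also $\varepsilon+u'/k-r\le u$. So the expression is at least $\phi(u/k)^{k-1}\phi(u')-\phi(u'/k)^{k-1}\phi(u)$. This is nonnegative because
$$\frac{\phi(u)}{\phi(u/k)^{k-1}}=\frac{\sum_{i=0}^{k-1}e^{-iu/k}}{\phi(u/k)^{k-2}}$$
decreases in $u$. Hence the maximum is attained at some $r\ge d-\varepsilon$. ∎

**Lemma 4.2.** $A_3(0)=N_3(0)$.

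*Proof.* Let $V(x)=(1-e^{(x-\varepsilon)/2})^2/\phi(\varepsilon)$. By Lemma 4.1, $A_1=V$ on $[-\varepsilon,\varepsilon]$. Elsewhere $A_1=(1-e^x)_+\le V$, since $V-(1-e^x)=(e^{x/2}-e^{-\varepsilon/2})^2/\phi(\varepsilon)$.

The operator $P_t$ fixes $1$ and $e^x$. It multiplies $e^{x/2}$ by $\big(\sinh\frac t2+\sinh\frac{\varepsilon-t}2\big)/\sinh\frac\varepsilon2$, which is smallest at $t=\varepsilon/2$. The coefficient of $e^{x/2}$ in $V$ is negative, so $A_3\le P_{\varepsilon/2}^2V$. At $x=0$ the right side uses $V$ only at $0$ and $\pm\varepsilon$, where $V=\delta^1(\varepsilon/2,\cdot)$. Thus $A_3(0)\le\delta^3(\varepsilon/2,0)$. ∎

*Proof of Theorem 1.* The two lemmas and (1) give all the claimed equalities. For the converse we refine the argument of [8, Section 6.1].

Suppose $|x|<(k-1-1/k)\varepsilon$ and $A_k(x)=N_k(x)$. Take a maximizer $t=\frac{x+(\ell+1)\varepsilon}{k+1}$ from Fact 1. Since $0<q_t<1$, the recursion forces
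$$\delta^{k-i}(t,x_{i,j})=A_{k-i}(x_{i,j})\qquad\text{at every }x_{i,j}=x-it+j\varepsilon,\quad 0\le j\le i\le k.$$
In particular, $t$ is a nonadaptive maximizer at each of these points.

**Case I ($\ell=0$ or $\ell=k-1$).** By (1) we may take $\ell=0$. Then $x_{1,1}=kt$ lies strictly between $(k-1)t$ and $(k-1)\varepsilon$. So $\delta^{k-1}(t,x_{1,1})=0<A_{k-1}(x_{1,1})$, a contradiction.

**Case II ($1\le\ell\le k-2$).** If $t<\varepsilon/2$, the only one-round maximizer at $x_{k-1,\ell+1}=2t$ is $t+\varepsilon/2$. If $t>\varepsilon/2$, the only one at $x_{k-1,\ell-1}=2t-2\varepsilon$ is $t-\varepsilon/2$. Hence $t=\varepsilon/2$.

If $\ell\le k-3$, the only two-round maximizer at $x_{k-2,\ell+1}=3\varepsilon/2$ is $5\varepsilon/6$. If $\ell\ge2$, the only one at $x_{k-2,\ell-2}=-3\varepsilon/2$ is $\varepsilon/6$. This leaves $k=3$ and $\ell=1$, which means $x=0$. ∎

## 5 One round of composition

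Here we rescale the recursion so that it has a limit as $\varepsilon\to0$, and we study its action on nearly exponential functions.

### 5.1 Rescaling

Substitute $x=\varepsilon y$, $t=\varepsilon s$ and $V(x)=\varepsilon e^{by}U(y)$. Then $P_t$ and $A_0$ become
$$T_sU(y)=\alpha(1-s)U(y-s)+\alpha(s)U(y+1-s),\qquad U_0(y)=\frac{\sinh(b(-y)_+)}b,$$
where $\alpha(r)=\sinh(br)/\sinh b$. Let $TU=\max_{s\in[0,1]}T_sU$, and put
$$U_k=T^kU_0,\qquad U_k^s=T_s^kU_0,\qquad U_k^{\rm N}=\max_sU_k^s.$$
Thus $A_k(x)=\varepsilon e^{by}U_k(y)$ and $N_k(x)=\varepsilon e^{by}U^{\rm N}_k(y)$. The operators and the functions of Section 2 depend smoothly on $b$, including at $b=0$. We let $b$ range over the compact interval $[0,\bar b]$.

Each $T_s$ is monotone and fixes every function in $\mathcal H=\operatorname{span}\{\cosh by,\ \sinh(by)/b\}$. So $T(U+H)=TU+H$ for $H\in\mathcal H$. Since $U_0$ is the maximum of two elements of $\mathcal H$, we have $T_sU_0\ge U_0$, and the three sequences above are nondecreasing in $k$. By (1), $U_k-U_0$ is even and $(U_k^s-U_0)(-y)=(U_k^{1-s}-U_0)(y)$.

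For smooth $U$, variation of constants gives
$$T_sU(y)-U(y)=\int_{s-1}^sg_s(u)\,(U''-b^2U)(y-u)\,du,\tag{2}$$
where $g_s(u)=\alpha(1-s)\sinh(b(s-u))/b$ for $u\ge0$ and $g_s(u)=\alpha(s)\sinh(b(1-s+u))/b$ for $u\le0$. In particular, $T_s$ multiplies $e^{-zy}$ by
$$M(s,z)=\alpha(1-s)e^{zs}+\alpha(s)e^{z(s-1)}=1+(z^2-b^2)R(s,z),\qquad R(s,z)=\int_{s-1}^s g_s(u)e^{zu}du.$$
Let $\Lambda=\ln M$, and let $p(s,z)=\alpha(s)e^{z(s-1)}/M$ be the tilted probability of a negative step. Then
$$\Lambda_z=s-p,\qquad\Lambda_{zz}=p(1-p),\qquad \ln\frac p{1-p}=-z+\ln\frac{\alpha(s)}{\alpha(1-s)}.\tag{3}$$
Write $p_*=p(s_*(z),z)$ and $\gamma=\frac12-\theta$.

**Lemma 5.1.** *(a) We have $0<s_*<1$ and $0<s_*'\le1/4$. The function $R(\cdot,z)$ has a unique maximum, at $s_*$, and $R_{ss}<0$ there. Moreover $M(s,z)=e^{h(z)}\big(1-(z^2-b^2)\Delta\big)$, where*
$$\Delta=\int_0^{s-s_*}e^{zr}\,\frac{\sinh br}b\,dr\ \ge\ \tfrac16\min\{|s-s_*|,1/|z|\}^2.$$

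*(b) The function $h$ is even, $h''>0$, the range of $h'$ is $(-1,1)$, and $h/(z^2-b^2)$ is smooth and positive.*

*(c) We have $h'=s_*-p_*$ and $v=p_*(1-p_*)$.*

*(d) Every derivative of $h$ or $s_*$ of positive order is bounded. As $z\to\infty$, uniformly in $b$,*
$$1-s_*\sim1-h'\sim1/z,\quad h\sim z,\quad h''\sim z^{-2},\quad p_*\sim v\asymp ze^{-z},\quad\gamma\asymp z^3e^{-z}.$$

The proofs of this lemma and the next are in Appendix A.

### 5.2 Nearly exponential functions

We treat adaptive composition and the repetition of one mechanism together.

**Definition 5.1.** The *adaptive scheme* has operator $\mathcal T=T$ and the functions $h,\theta,\kappa$ above. A *fixed scheme* has $\mathcal T=T_s$, with $s$ in a fixed compact subset of $(0,1)$. For a fixed scheme, $h$ means $\Lambda(s,\cdot)$ and $\theta=\kappa=0$.

In every scheme $h''>0$, and $h/(z^2-b^2)$ is smooth and positive. For $a$ in the range of $h'$, let $z=z(a)$ solve $h'(z)=a$, and put $I(a)=za-h(z)$. At a point $(\tau,y)$, where $\tau$ is a real number of rounds, we write $a=y/\tau$ and call $z(a)$ its tilt. We have
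$$I'=z,\qquad I''=1/h'',\qquad\partial_\tau\big(\tau I(y/\tau)\big)=-h(z).$$

For $z>b$, let $\psi(r)=e^{-zr}\sinh(br_+)/b\le r_+e^{-(z-b)r}$. The binomial expansion of $T_s^k$ gives
$$U_k^s(y)=M(s,z)^ke^{-zy}\,\mathbb E\,\psi(ks-X-y),\qquad X\sim\mathrm{Bin}(k,p(s,z)).\tag{4}$$
Also $U_0(y)\le e^{-zy}/(z-b)$. So when the tilt of $(k,y)$ exceeds $b$,
$$\mathcal T^kU_0(y)\le e^{-kI(a)}/(z-b).\tag{5}$$

**Lemma 5.2.** *Fix a scheme. Let $\Phi=\pm e^L$, with the sign of $z^2-b^2$, where*
$$L(\tau,y)=-\tau I(a)+\beta(a)\ln\tau+\chi(a)+L_1(\tau,y).$$
*Suppose that $\beta$ and $\chi$ are smooth, and that $L_1$ changes by $\tilde O(\tau^{-2})$ when $\tau$ and $y$ change by at most $1$. Then, with $\mathcal T$ acting on $y$,*
$$\ln\frac{\Phi(\tau+1,y)}{\mathcal T\Phi(\tau,y)}=\frac{\beta+\frac12-\theta}\tau+\tilde O(\tau^{-3/2})$$
*as $\tau\to\infty$, in each of the following settings.*

*(i) The scheme, $b$ and $a$ are fixed, and $|z|\ne b$.*

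*(ii) The scheme is adaptive, $\beta=\theta-\frac12$, $\chi=-\ln z$ and $L_1=0$. Here the estimate is uniform in $b$ and in $\bar b+1\le z\le3\ln\tau$.*

## 6 Composition with bounded tilt

In this section we locate both optimal curves to within $O(1)$ rounds when the tilt is bounded. The three lemmas are proved in Appendix B.

### 6.1 Gaussian comparison curves

For $w>0$ let
$$\Gamma(w,y)=\frac{e^{-y^2/(2w)-b^2w/2}}{\sqrt{2\pi w}},\qquad B(w,y)=U_0(y)+\frac12\int_0^w\Gamma(r,y)\,dr.$$
The distribution $U_0''-b^2U_0$ is the unit mass at $0$, and $2\Gamma_w=\Gamma_{yy}-b^2\Gamma$. Hence $B=\Gamma(w,\cdot)*U_0$, so $B$ is smooth and $B_{yy}-b^2B=2B_w=\Gamma$. For $b>0$ the convolution evaluates to
$$\varepsilon e^{by}B(w,y)=Q\Big(\frac{y-bw}{\sqrt w}\Big)-e^{2by}Q\Big(\frac{y+bw}{\sqrt w}\Big).\tag{6}$$
This is the Gaussian privacy curve [3, 9] with $\mu^2=\varepsilon^2w$.

**Lemma 6.1.** *(a) If $y\ge0$, $w\ge4$ and $y/w$ is bounded, then $\Gamma/B=(y^2/w^2-b^2)_++O(w^{-1/2})$.*

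*(b) Fix a positive integer $K$ and a compact subset of $(0,1)$. There is an $m$ such that $U_m^s(y)\ge\max\{B(K,y),U_K(y)\}$ for all $s$ in that set, all $|y|\le K$ and all $b\in[0,\bar b]$.*

**Lemma 6.2.** *Each scheme has a positive function $\omega(a)$, smooth in $a$, $b$ and $s$, for which $\rho_\pm=(a\mp b\omega)/\sqrt{2\omega}$ satisfy the following. We have $\rho_\pm^2=I\mp ba$ and $d\rho_\pm/da>0$, and $\rho_\pm/(z\mp b)$ is smooth and positive. Furthermore,*
$$\frac{a^2}{2\omega}+\frac{b^2\omega}2=I,\qquad(\omega-a\omega')\Big(\frac{a^2}{\omega^2}-b^2\Big)=2h,\qquad\omega-a\omega'>0.\tag{7}$$

Our comparison curve is
$$G(\tau,y)=B\big(\tau\omega(y/\tau),y\big).$$
It increases in $\tau$ by (7). Note that $a^2/\omega^2-b^2=2\rho_+\rho_-/\omega$ is $z^2-b^2$ times a smooth positive function. So for bounded $f$, bounded tilt with $|z|\ge b+1$, and large $\tau$, Lemma 6.1(a) and the evenness of $B-U_0$ give
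$$G\big(\tau+f\ln\tau+O(1),\,y\big)-U_0(y)\asymp\tau^{hf-1/2}e^{-\tau I(a)}.\tag{8}$$

The next lemma shows that $\kappa\ln\tau$ is the correction that makes the one-round errors summable.

**Lemma 6.3.** *Fix $Z$ and a smooth function $f(z)$, which may also depend smoothly on $b$ and on a further parameter in a compact set. Put*
$$F(\tau,y)=G\big(\tau+f(z(y/\tau))\ln\tau,\ y\big).$$
*Write $F=B(w,y)$ and $\Gamma_F=\Gamma(w,y)$, both at $(\tau,y)$. Uniformly for $|z|\le Z$ and large $\tau$,*
$$\frac{F(\tau+1,y)-\mathcal TF(\tau,y)}{\Gamma_F}=\frac{e^h(\omega-a\omega')}2\cdot\frac{f-\kappa}\tau+O\Big(\frac{\ln^2\tau}{\tau^2}\Big),\tag{9}$$
*and $\partial_\tau F(\tau+r,y)\asymp\Gamma_F$ for $0\le r\le2$. For the adaptive scheme there is also a continuous $D_0(a,b)>0$ such that, uniformly in $s\in[0,1]$,*
$$(T_sF-F)/\Gamma_F=D_0R(s,z)+O(\ln\tau/\tau).\tag{10}$$

### 6.2 Comparison with the recursion

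**Proposition 1.** *Fix $Z$. There is a $C$ such that in every scheme, for all large $k$ and all $y$ with $|z(y/k)|\le Z$,*
$$G(k+\kappa\ln k-C,y)\le\mathcal T^kU_0(y)\le G(k+\kappa\ln k+C,y).$$

*Proof.* We may assume $Z\ge\bar b+1$. Choose smooth functions $f^-\le\kappa\le f^+$ that equal $\kappa$ for $|z|\le Z$ and satisfy $hf^-\le-1$ and $hf^+\ge1$ on the *strip* $Z+1\le|z|\le Z+2$. Let $F^\pm$ be the corresponding functions from Lemma 6.3.

*The strip.* If the tilt of $(\tau,y)$ lies in the strip, $\tau$ is large and $|n-\tau|\le1$, then
$$\tau^{-1/2}e^{-\tau I(a)}\lesssim\mathcal T^nU_0(y)-U_0(y)\lesssim e^{-\tau I(a)}.$$
By symmetry it suffices to check this for $z>0$, where $y>0$ and $U_0(y)=0$. The upper bound is (5). For the lower bound, use (4) at the tilt of $(n,y)$, with $s=s_*$ in the adaptive scheme. Then $ns-y=np$, and the outcome $X=\lfloor np\rfloor-1$ has probability $\asymp n^{-1/2}$ and $\psi\asymp1$.

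Together with (8), this gives, on the strip and for large $\tau$,
$$F^-(\tau,y)\le\mathcal T^{\lceil\tau\rceil}U_0(y)\le F^+(\tau,y).\tag{11}$$

*One round.* By Lemma 6.3, for $|z|\le Z+2$ and large $\tau$,
$$\mathcal TF^+(\tau,y)\le F^+(\tau+1+\tau^{-3/2},y),\qquad\mathcal TF^-(\tau,y)\ge F^-(\tau+1-\tau^{-3/2},y).\tag{12}$$
Fix $\tau_0$ so large that (11) and (12) hold for $\tau\ge\tau_0$. We also require that, in this range of $\tau$, changing $\tau$ and $y$ by at most $2$ moves a tilt in $[-Z-1,Z+1]$ by at most $1$.

*Upper bound.* Let $\tau_{n+1}=\tau_n+1+\tau_n^{-3/2}$, so that $n\le\tau_n\le n+O(1)$. We claim that $\mathcal T^nU_0(y)\le F^+(\tau_n,y)$ whenever $|z(y/\tau_n)|\le Z+2$.

For $n=0$ this holds because $U_0\le B$. If the tilt of $(\tau_{n+1},y)$ lies in the strip, use (11) and monotonicity in the number of rounds. Otherwise the inductive hypothesis covers all of $[y-1,y+1]$. Monotonicity of $\mathcal T$ and (12) then complete the step.

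*Lower bound.* Now let $\tau_{n+1}=\tau_n+1-\tau_n^{-3/2}$, so that $n-O(1)\le\tau_n\le n+\tau_0$. Lemma 6.1(b) gives a constant $m\ge\tau_0+1$ such that $\mathcal T^mU_0(y)\ge F^-(\tau_0,y)$ for $|z(y/\tau_0)|\le Z+2$. The same induction gives $\mathcal T^{n+m}U_0(y)\ge F^-(\tau_n,y)$.

Finally, if $\tau=k+O(1)$ and $|z(y/k)|\le Z$, then $\tau+f^\pm(z(y/\tau))\ln\tau=k+\kappa\ln k+O(1)$. ∎

From here on, $G,h,\theta,\kappa,I,\omega$ and the tilt refer to the adaptive scheme.

**Proposition 2.** *Fix $Z$. There is a $C$ such that for all large $k$ and all $y$ with $|z(y/k)|\le Z$,*
$$G(k-C,y)\le U_k^{\rm N}(y)\le G(k+C,y).$$

*Proof.* Again assume $Z\ge\bar b+1$. Let $a=y/k$, $z_0=z(a)$ and $s_0=s_*(z_0)$. Both $s_0$ and $s_0-a=p_*$ lie in $[2\eta,1-2\eta]$ for some constant $\eta>0$.

**Case I ($|s-s_0|\le\eta$).** The tilt of the fixed scheme $T_s$ solves $p(s,z)=s-a$, so it is bounded by (3). Let $\omega_s$ be the function from Lemma 6.2 for this scheme. Proposition 1 gives
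$$U_k^s(y)=B\big(k\omega_s(a)+O(1),y\big).$$
It also gives $U_n(na)=B(n\omega(a)+O(\ln n),na)$. Since $U_n^s\le U_n$, letting $n\to\infty$ shows that $\omega_s(a)\le\omega(a)$.

For $s=s_0$, the functions $\Lambda(s_0,\cdot)$ and $h$ have the same value and slope at $z_0$. The two schemes then have the same $z(a)$, $I(a)$ and $\rho_\pm$. Since $\rho_--\rho_+=b\sqrt{2\omega}$, we get $\omega_{s_0}(a)=\omega(a)$, by continuity also at $b=0$.

By (7), $\partial_\tau(\tau\omega(y/\tau))\asymp1$. This proves the lower bound, and the upper bound for the values of $s$ in this case.

**Case II ($|s-s_0|>\eta$).** Fix a smooth $\zeta$ with $\zeta(0)=0$ and $\zeta(r)=1$ for $|r|\ge\eta$. Define $F$ using $f(z)=\zeta(z-z_0)f^+(z)$. We check that
$$T_sF(\tau,\cdot)\le F(\tau+1+\tau^{-3/2},\cdot)$$
for large $\tau$ and tilts $|z|\le Z+2$.

Where $|z-z_0|\ge\eta$, this follows from Lemma 6.3, because $f\ge\kappa$ and $T_sF\le TF$. Where $|z-z_0|<\eta$, Lemma 5.1(a) gives $|s-s_*(z)|\ge\eta/2$. There (10) gives $TF-T_sF\gtrsim\Gamma_F$, which dominates the $O(\Gamma_F/\tau)$ term in (9).

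On the strip $F=F^+$, and $U_n^s\le U_n$ everywhere. So the upper bound induction in Proposition 1 gives $U_k^s(y)\le F(\tau_k,y)$. Since $f(z(y/\tau_k))=O(1/k)$, this is at most $G(k+C,y)$. ∎

## 7 Composition with large tilt

We now treat $\varepsilon_g$ close to $k\varepsilon$, where the largest ratio occurs.

**Lemma 7.1.** *There is a constant $z_1\ge2\bar b+2$ such that for all $k\ge1$ and all tilts $z\ge z_1$,*
$$U_k^{\rm N}(y)\asymp z^{-1}(1+kv)^{-1/2}e^{-kI(a)}.$$

*Proof.* We use (4) and Lemma 5.1, with $z_1$ large. If $|s-s_*|\le1/(2z)$, then $1-s\asymp1/z$, and (3) gives
$$p(s,z)=p_*e^{O(z|s-s_*|)}\le1/2.\tag{13}$$

*Upper bound.* We have $\sum_{j\in\mathbb Z}\psi(r+j)\lesssim1/z$ for every $r$. If $|s-s_*|\le1/(2z)$, use $M\le e^h$ and the fact that every atom of $X$ has probability $O((1+kv)^{-1/2})$. For other $s$, Lemma 5.1(a) gives $M\le\frac{31}{32}e^h$, and $(31/32)^k\lesssim(1+kv)^{-1/2}$.

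*Lower bound.* Let $j=\lfloor kp_*\rfloor$ and $s=(y+j+\frac1{4z})/k$. Then
$$k(s-s_*)=j-kp_*+\tfrac1{4z},\qquad|j-kp_*|\le\min\{1,kp_*\}\le\sqrt{kp_*}.$$
Therefore $\sqrt k\,z|s-s_*|\le z\sqrt{p_*}+\frac14\le\frac12$. Lemma 5.1(a) now gives $M\ge e^h(1-\frac1{2k})$, so $M^k\ge e^{kh}/2$.

We also have $|s-s_*|\le2/k$. By (13), replacing $p$ with $p_*$ changes $\Pr[X=j]$ by a factor $e^{O(zp_*)}\asymp1$. Stirling's formula then gives $\Pr[X=j]\asymp(1+kp_*)^{-1/2}$. On this event $\psi=\psi(\frac1{4z})\gtrsim1/z$. ∎

**Proposition 3.** *For all $k\ge1$ and all tilts $z\ge z_1$,*
$$U_k(y)\asymp\Phi(k,y):=z^{-1}k^{\theta-1/2}e^{-kI(a)}.$$

*Proof.* Fix a large $k_0$. If $k\le k_0$ or $z\ge2\ln k$, then $kv=O(1)$ and $k^\gamma\asymp1$ by Lemma 5.1(d). The claim then follows from (5) and Lemma 7.1. If $k>k_0$ and $z\le z_1+1$, it follows from Proposition 1 and (8). Let $C_0$ bound $|\ln(U_k/\Phi)|$ at all these points, and put
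$$E_k=\sup_{z\ge z_1}\big|\ln\big(U_k(y)/\Phi(k,y)\big)\big|.$$

Consider any remaining point $(k+1,y)$. Since $dz/da=O(z^2)$, every $(k,y')$ with $|y'-y|\le1$ has tilt in $[z_1,3\ln k]$. The operator $T$ is monotone and positively homogeneous. So Lemma 5.2(ii) gives
$$E_{k+1}\le\max\{C_0,\ E_k+k^{-4/3}\}\qquad(k\ge k_0).$$
Hence $E_k$ is bounded. ∎

## 8 The cost of adaptivity

We now combine the two ranges of the tilt.

*Proof of Theorem 2.* (a) For $z\ge z_1$, Lemma 7.1 and Proposition 3 give
$$A_k/N_k\asymp k^{-\gamma}(1+kv)^{1/2}.\tag{14}$$
We have $v\le(1+kv)/k\le2$, and $\gamma\ln(1/v)$ is bounded. So $k^\gamma\asymp(1+kv)^\gamma$, which gives the claim.

Let $0\le z\le z_1$, so that $v\asymp1$. For bounded $k$, both $U_k$ and $U_k^{\rm N}$ are continuous and positive on a compact set of pairs $(b,z)$, and hence are $\asymp1$. For large $k$ and $\tau=k+O(\ln k)$, Lemma 6.1(a) and (7) give
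$$\partial_\tau\ln G(\tau,y)=h(z)_++O(k^{-1/2}).$$
Propositions 1 and 2 then give $\ln(A_k/N_k)=\kappa h_+\ln k+O(1)=\theta_+\ln k+O(1)$.

(b) We have $\delta_{\rm MGF}=e^{by-kI(a)}$. For $z\ge z_1$ the claim is Proposition 3. For $b+1\le z\le z_1$, use Proposition 1 and (8), or compactness when $k$ is bounded.

(c) By (a) we may assume that $k$ is large. Put $\ell=\ln k$. If $0\le z\le\frac12\ln\ell$, then $\frac12-\theta_+\ge c\ell^{-1/2}$ for a constant $c>0$. The ratio there is $O(\sqrt k\,e^{-c\sqrt\ell})$, which is of smaller order than claimed.

For larger $z$ we have $v\asymp\gamma/z^2$, so (14) becomes
$$A_k/N_k\asymp\big(1+\sqrt{k\gamma}/z\big)e^{-\gamma\ell}.$$
Since $\sqrt\gamma\,e^{-\gamma\ell}\le\ell^{-1/2}$, this is $O(\sqrt{k/\ell}/\ln\ell)$. By continuity some $z$ has $\gamma=1/\ell$. It satisfies $z\sim\ln\ell$ by Lemma 5.1(d), so it attains this order. ∎

*Proof of Theorem 3.* By (1) and the evenness of $\kappa$, we may assume $z\ge0$. For bounded $k$, the upper bound follows from Lemma 6.1(b), and the lower bound from $N_k\le A_k$ and the boundedness of $\kappa$. Let $k$ be large.

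**Case I ($z\le z_1+1$).** If $m=k+O(\ln k)$, the tilt of $(m,y)$ is at most $z_1+2$. Apply Proposition 1 at $(k,y)$ and Proposition 2 at $(n\pm C,y)$, and use that $G$ increases in $\tau$.

**Case II ($z_1+1<z\le3\ln k$).** If $|\tau-k|\le\ln^2k$, the tilt of $(\tau,y)$ is $z+\tilde O(1/k)$. For integers $m$ in this range, Lemma 7.1 gives
$$\ln(U_m^{\rm N}/U_k^{\rm N})=(m-k)h+O(1).$$
Since $h\gtrsim1$ and $\ln(1/v)=O(h)$, Theorem 2(a) gives $\ln(U_k/U_k^{\rm N})=h\cdot(\kappa\ln k+O(1))$. Subtracting,
$$\ln(U_m^{\rm N}/U_k)=h\cdot\big(m-n+O(1)\big).$$
This has the required signs at $m=n\pm C$.

**Case III ($z>3\ln k$).** Here $\kappa\ln k=O(1)$, so the lower bound follows from $N_k\le A_k$. For $k\le\tau\le k+1$, the tilt of $(\tau,y)$ lies in $[2\ln k,z]$. Lemma 7.1 therefore gives
$$U_{k+1}^{\rm N}(y)\gtrsim e^{h(2\ln k)}z^{-1}e^{-kI(a)}.$$
For large $k$ this exceeds the bound (5) on $U_k(y)$.

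For the last assertion, use $S(r)=r^2/24+O(r^4)$. At $b=z=0$ this gives $s_*'=\frac1{12}$, $h''=\frac14$ and $h/(z^2-b^2)=\frac18$, so $\kappa=\frac19$. The function $\kappa$ is smooth, bounded, and even in each of $b$ and $z$. Also $z=O(a)$ near $a=0$. The stated error term follows. ∎

*Proof of Corollary 3.1.* (a) By (1), the supremum may be taken over $z\ge0$. For $z\ge z_1$, (5) gives $A_k\le\varepsilon e^{-k\rho_+^2}\le\varepsilon e^{-ck}$ for a constant $c>0$.

For $0\le z\le z_1$, we use
$$e^{by}\partial_\tau G=\frac{(\omega-a\omega')e^{-\tau\rho_+^2}}{2\sqrt{2\pi\tau\omega}}.$$
The quantity $\sqrt\tau\rho_+$ varies by $o(1)$ over $\tau=k+O(\ln k)$. So Propositions 1 and 2 give, uniformly,
$$A_k-N_k=\frac{\varepsilon\ln k}{\sqrt k}\left(\frac{\kappa(\omega-a\omega')}{2\sqrt{2\pi\omega}}\,e^{-k\rho_+^2}+o(1)\right).$$
Since $|\rho_+|\asymp|z-b|$, the supremum of the bracket converges to the value of its coefficient at $z=b$.

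At that point $a=b\omega$, $\rho_+/(z-b)=\sqrt{h''/2}$ and $\rho_-/(z+b)=\sqrt{\omega/2}$. By (7),
$$\kappa(\omega-a\omega')=\frac{\theta\omega}{\rho_+\rho_-}=\frac{(s_*')^2\sqrt\omega}{(h'')^{3/2}},$$
which gives the stated constant.

(b) Let $y=kh'(b)+O(\sqrt k)$ and $\tau=k+O(\ln k)$. The Gaussian tail bound makes the second term of (6) $O(k^{-1/2})$. Expanding $\rho_+$ at $z=b$ in the first term gives
$$\varepsilon e^{by}G(\tau,y)=Q\left(\frac{y-\tau h'(b)}{\sqrt{kh''(b)}}\right)+O(k^{-1/2}).$$
Here $\kappa(z)\ln k=\kappa(b)\ln k+o(1)$. Apply Propositions 1 and 2 and solve for $y$, using that $A_k$ and $N_k$ are nonincreasing. ∎

## 9 Conclusion and future directions

We have determined where adaptivity increases the privacy loss of exponential mechanisms and by how much. It can multiply $\delta$ by almost $\sqrt k$, yet it is never worth more than $O(\ln k)$ additional queries.

The coefficients $\theta$ and $\kappa$ are explicit, but the constant $C$ in Theorem 3 comes from compactness. A numerical value would turn the nonadaptive formula of [8] into a certified adaptive accountant. We have also treated only a common parameter $\varepsilon$, and the size of the gap for heterogeneous parameters is a natural next question.

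## A Omitted proofs from Section 5

### A.1 Proof of Lemma 5.1

Let $E(r)=(e^r-1)/r=e^{r/2+S(r)}$, the moment generating function of a uniform variable on $[0,1]$. Write $\langle\cdot\rangle$ for the average over $r\in[z-b,z+b]$. Then
$$s_*=\langle(\ln E)'\rangle,\qquad h=\langle(rS)'\rangle-S(2b).$$
Both are smooth and even in $b$, so it suffices to verify identities for $b>0$ and $|z|\ne b$.

(a) The first two derivatives of $\ln E$ are the mean and variance of a nondegenerate variable in $[0,1]$. This gives the bounds on $s_*$ and $s_*'$. Expanding the hyperbolic sines,
$$M=\frac{e^{-z}}{2\sinh b}\Big[(z+b)E(z+b)e^{(z-b)s}-(z-b)E(z-b)e^{(z+b)s}\Big].$$
The definitions of $s_*$ and $h$ give
$$E(z+b)e^{(z-b)s_*}=E(z-b)e^{(z+b)s_*}=e^{z+h}\,\frac{\sinh b}b.$$
Hence $M(s_*,z)=e^h$ and
$$R_s=\frac{M_s}{z^2-b^2}=e^{h+z(s-s_*)}\,\frac{\sinh(b(s_*-s))}b.$$
This proves the claims about $R$, and integration gives the formula for $M$. The bound on $\Delta$ follows from $|\sinh br|/b\ge|r|$ and from $e^{zr}\ge1/3$ when $|zr|\le1$.

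(b) Since $S$ is even, so is $h$. The function $r^2S''(r)=1-(r/2)^2/\sinh^2(r/2)$ increases with $|r|$. Therefore
$$(rS)'''=S''+(r^2S'')'/r>0,$$
and $h''>0$. The range of $h'$ follows from (d). The last claim follows from $h=\ln\big(1+(z^2-b^2)R(s_*,z)\big)$ and $R(s_*,z)>0$.

(c) At $s=s_*$, part (a) gives $\Lambda_s=0$ and $\Lambda_{ss}=-(z^2-b^2)$. Differentiating the first identity in $z$ gives $\Lambda_{sz}=(z^2-b^2)s_*'$. So $h'=\Lambda_z$ and $h''=\Lambda_{zz}+(z^2-b^2)(s_*')^2$. Now apply (3).

(d) For $r>0$ we have $S(r)=r/2-\ln r+\ln(1-e^{-r})$. Differentiating and averaging gives the claims about $s_*$, $h$ and their derivatives. Then (3) gives $p_*\asymp ze^{-z}$, and $\gamma=v/(2h'')\asymp z^3e^{-z}$. ∎

### A.2 Proof of Lemma 5.2

In setting (ii), Lemma 5.1(d) bounds each derivative of $I$, $\beta$ and $\chi$ with respect to $a$ by a polynomial in $z$. In both settings, then, these derivatives are $\tilde O(1)$.

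Put $\tilde z=z-(\beta'\ln\tau+\chi')/\tau$. For $|u|\le1$, Taylor's theorem gives
$$L(\tau,y-u)-L(\tau,y)=\tilde zu-\frac{u^2}{2\tau h''}+\tilde O(\tau^{-2}),$$
$$L(\tau+1,y)-L(\tau,y)=h(\tilde z)+\frac\beta\tau-\frac{a^2}{2\tau h''}+\tilde O(\tau^{-2}).\tag{15}$$
In (15) we used $h(\tilde z)=h(z)+a(\tilde z-z)+\tilde O(\tau^{-2})$. The first expansion gives, uniformly in $s$,
$$\frac{T_s\Phi}\Phi=M(s,\tilde z)\Big(1-\frac{m(s)}{2\tau h''}+\tilde O(\tau^{-2})\Big),$$
where
$$m(s)=(1-p)s^2+p(1-s)^2=\Lambda_{zz}+\Lambda_z^2\in[0,1]$$
is evaluated at $(s,\tilde z)$. In a fixed scheme $m(s)=h''+a^2+\tilde O(1/\tau)$, and comparison with (15) finishes the proof.

In the adaptive scheme, $T\Phi/\Phi$ is the maximum of this expression over $s$ if $|z|>b$, and its minimum if $|z|<b$. By Lemma 5.1(a), the corresponding extremum of $M(\cdot,\tilde z)$ is $e^{h(\tilde z)}$, attained at $s_*(\tilde z)$. Comparing with this choice shows that any optimizer has $\Delta=\tilde O(1/\tau)$. It therefore lies within $\tilde O(\tau^{-1/2})$ of $s_*(\tilde z)$.

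In that interval, (3) gives $m'(s)=O\big(\frac1s+\frac1{1-s}\big)=\tilde O(1)$. So $m(s)=v+a^2+\tilde O(\tau^{-1/2})$ there, by Lemma 5.1(c). It follows that
$$\ln\frac{T\Phi}\Phi=h(\tilde z)-\frac{v+a^2}{2\tau h''}+\tilde O(\tau^{-3/2}).$$
Subtract this from (15) and use $v/(2h'')=\frac12-\theta$. ∎

## B Omitted proofs from Section 6

### B.1 Proof of Lemma 6.1

(a) Let $\sigma=\sqrt w$, $d=y^2/w^2-b^2$, and $g(u)=(2\pi)^{-1/2}e^{-y^2/(2u^2)-b^2u^2/2}$. Then $B=\int_0^\sigma g$ and $\Gamma=g(\sigma)/\sigma$.

The function $\ln g$ is concave with slope $\sigma d$ at $\sigma$. So $B\le g(\sigma)/(\sigma d)$ when $d>0$, and hence $\Gamma/B\ge d_+$.

On $[\sigma-1,\sigma]$ the second derivative of $\ln g$ is bounded, so its slope is at most $\sigma d_++C$. Thus
$$B\ge g(\sigma)\int_0^1e^{-(\sigma d_++C)r}dr\ge\frac{g(\sigma)}{\sigma d_++C+1},$$
which gives $\Gamma/B\le d_++(C+1)/\sigma$.

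(b) As $m\to\infty$, $U_m^s(y)$ increases to $e^{-by}/(2b)$. For $b>0$ this says that $\delta^m(t,x)\to1$, which holds by the law of large numbers because the privacy loss has positive mean. For $b=0$ the limit is $+\infty$, by the central limit theorem.

The functions $B(K,y)$ and $U_K(y)$ are continuous in $(b,y)$ and strictly below this limit. So the open sets on which $U_m^s$ exceeds both of them increase with $m$ and cover the compact parameter set. One of them is the whole set. ∎

### B.2 Proof of Lemma 6.2

Define the smooth function
$$\rho(z,r)=(z-r)\Big(\int_0^1u\,h''(r+u(z-r))\,du\Big)^{1/2}.$$
It satisfies $\rho^2=h(r)-h(z)-(r-z)h'(z)$. Differentiating gives $2\rho\rho_z=(z-r)h''(z)$ and $2\rho\rho_r=h'(r)-h'(z)$. Hence $\rho_z>0>\rho_r$ for $z\ne r$, and the definition gives the same at $z=r$.

Define $\omega$ by
$$\sqrt{2\omega}=-\int_{-1}^1\rho_r(z,bu)\,du.$$
It is smooth and positive, including at $b=0$. We have
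$$\rho(z,-b)-\rho(z,b)=b\sqrt{2\omega},\qquad\rho(z,\pm b)^2=I\mp ba,$$
the second because $h(\pm b)=0$. For $b>0$ these equations give $\rho(z,\pm b)=(a\mp b\omega)/\sqrt{2\omega}$, and continuity extends this to $b=0$. This proves the claims about $\rho_\pm$ and the first identity in (7).

Thus $w=\tau\omega(y/\tau)$ satisfies $y^2/(2w)+b^2w/2=\tau I(y/\tau)$. Differentiating in $\tau$ gives the second identity. Both $h$ and $a^2/\omega^2-b^2$ are $z^2-b^2$ times a smooth positive function, so $\omega-a\omega'>0$ everywhere. ∎

### B.3 Proof of Lemma 6.3

*Step 1: the error is smooth.* Put $\xi=(\xi_0,\xi_1)=(1/\tau,\ \ln\tau/\tau)$, and let $u,r$ be bounded. Call a quantity *regular* if it is given by a function of $\xi$ that is smooth near $\xi=0$, jointly with $a,b,s,u,r$ and the parameter of $f$.

We have $w(\tau+r,y-u)=\tau W(\xi_0u,\xi_0r)$, where
$$W(\hat u,\hat r)=\hat\sigma\,\omega\Big(\frac{a-\hat u}{\hat\sigma}\Big),\qquad\hat\sigma=1+\hat r+f\Big(z\Big(\frac{a-\hat u}{1+\hat r}\Big)\Big)\big(\xi_1+\xi_0\ln(1+\hat r)\big).$$
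So $w/\tau$, $w_y$, $w_\tau$ and $\tau w_{yy}$, evaluated at $(\tau+r,y-u)$, are regular. At $\xi=0$ the first three equal $\omega$, $\omega'$ and $\omega-a\omega'$.

The change in $y^2/(2w)+b^2w/2$ from $(\tau,y)$ to $(\tau+r,y-u)$ is $1/\xi_0$ times a regular quantity that vanishes when $\xi_0=0$. It is therefore regular. By (7), its value at $\xi=0$ is $-zu-hr$. Hence
$$\Gamma\big(w(\tau+r,y-u),\,y-u\big)/\Gamma_F$$
is regular and equals $e^{zu+hr}$ at $\xi=0$. Since $F_\tau=\Gamma w_\tau/2$, we get $F_\tau(\tau+r,y)\asymp\Gamma_F$. Integrating over $r$ shows that $(F(\tau+1,y)-F(\tau,y))/\Gamma_F$ is regular.

The chain rule gives the identity $F_{yy}-b^2F=\Gamma D$, familiar from [14], with
$$D=\Big(1-\frac{yw_y}{2w}\Big)^2-\frac{b^2w_y^2}4-\frac{w_y^2}{4w}+\frac{w_{yy}}2.$$
The factor $D$ is regular. Its value at $\xi=0$ is
$$D_0=\Big(1-\frac{a\omega'}{2\omega}\Big)^2-\frac{b^2(\omega')^2}4=2\omega\,\frac{d\rho_+}{da}\frac{d\rho_-}{da}>0.$$
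By (2), $(T_sF-F)/\Gamma_F$ is regular and equals $D_0R(s,z)$ at $\xi=0$. This proves (10).

The function $D_0R(\cdot,z)$ has a unique maximum, which is interior and nondegenerate. By compactness and the implicit function theorem, $(TF-F)/\Gamma_F$ is also regular in the adaptive scheme. So in every scheme the left side of (9) is regular, and it equals
$$c_0+c_1\frac1\tau+c_2\frac{\ln\tau}\tau+O\Big(\frac{\ln^2\tau}{\tau^2}\Big)\tag{16}$$
uniformly, with coefficients continuous in $a$, $b$ and the other parameters.

*Step 2: the coefficients.* Fix all parameters, with $b>0$ and $|z|\ne b$, and let $\tau\to\infty$ along $y=a\tau$. Then $y/w\to a/\omega\ne\pm b$. The asymptotic series for the Gaussian tail, applied to (6), gives
$$B(w,y)=H(y)+\frac{\Gamma(w,y)}{y^2/w^2-b^2}\Big(1+\frac{c(y/w)}w+O(w^{-2})\Big)$$
for $y/w$ near $a/\omega$, with $c$ smooth. Here $H\in\mathcal H$ is $0$, $e^{-by}/(2b)$ or $-\sinh(by)/b$, according as $z>b$, $|z|<b$ or $z<-b$.

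Substitute $w=\sigma\omega(y/\sigma)$ with $\sigma=\tau+f\ln\tau$, and expand using (7). This gives $F-H=\pm e^L$, with the sign of $z^2-b^2$, and
$$L=-\tau I(a)+\big(hf-\tfrac12\big)\ln\tau+\chi(a)+\frac1\tau\sum_{i=0}^2\chi_i(a)\ln^i\tau+\tilde O(\tau^{-2})$$
for smooth functions $\chi,\chi_i$. The last two terms satisfy the condition on $L_1$ in Lemma 5.2. Since $\mathcal TF=H+\mathcal T(F-H)$, setting (i) of that lemma gives
$$F(\tau+1,y)-\mathcal TF(\tau,y)=\big(F(\tau+1,y)-H(y)\big)\,\frac{hf-\theta+o(1)}\tau.$$
By (7),
$$\frac{F(\tau+1,y)-H(y)}{\Gamma_F}\longrightarrow\frac{e^h}{a^2/\omega^2-b^2}=\frac{e^h(\omega-a\omega')}{2h}.$$
Comparing with (16), we obtain
$$c_0=c_2=0,\qquad c_1=\tfrac12e^h(\omega-a\omega')(f-\kappa).$$
These identities hold on a dense set of parameters, and both sides are continuous. They therefore also hold at $|z|=b$ and at $b=0$, which proves (9). ∎
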